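# Optimal quotient stepsizes for a Mann-type subgradient extragradient method and a threshold for polynomial complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mann-type subgradient extragradient method of Thong, Yang, Cho and Rassias solves pseudomonotone variational inequalities without a line search and without knowledge of the Lipschitz constant $L$. We replace its stepsize by an arbitrary *quotient rule*: a deterministic rule, with unlimited memory, that uses the scale-free quotients formed within single past iterations. We count the iterations needed to reach a fixed residual when the starting point and a solution lie in the unit ball. For the usual Mann weights $\gamma_n=1/(n+3)$, no quotient rule has worst-case complexity polynomial in $L$. Among those with bounded stepsizes, the best possible guarantee is
$$L^{(2/3+o(1))\ln\ln L/\ln\ln\ln L}.$$
A new non-increasing rule attains it, and every such rule needs this many iterations for arbitrarily large $L$. For weights eventually lying between $n^{-2}$ and a negative power of $n$, we also find a threshold. No quotient rule is polynomial if $n\gamma_n/\ln\ln n\to0$, while a simple one is polynomial if this ratio stays away from zero.

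**Keywords** Subgradient extragradient method · Mann type method · Adaptive stepsize · Pseudomonotone mapping · Lower complexity bound

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$ and let $A:H\to H$. We study the *variational inequality problem* **(VI)**:
$$\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge0 \text{ for every } x\in C.$$
Its solution set is written $VI(C,A)$.

The extragradient method of Korpelevich [6] and the subgradient extragradient method of Censor et al. [3] use a stepsize below $1/L$, where $L$ is a Lipschitz constant of $A$. Thong, Yang, Cho and Rassias [12] considered the scheme
$$y_n=P_C(x_n-\lambda_nAx_n),\quad w_n=P_{T_n}(x_n-\lambda_nAy_n),\quad x_{n+1}=(1-\gamma_n-\beta_n)x_n+\beta_nw_n,\tag{1}$$
where $T_n=\{x:\langle x_n-\lambda_nAx_n-y_n,x-y_n\rangle\le0\}$. They combined it with the stepsize of Yang et al. [15]:
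$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \mu\frac{\|x_n-y_n\|^2+\|w_n-y_n\|^2}{2\langle Ax_n-Ay_n,w_n-y_n\rangle}\Big\},\qquad \mu\in(0,1).\tag{2}$$
The quotient is omitted when its denominator is not positive. They proved strong convergence to the minimum-norm solution for pseudomonotone mappings, and used $\gamma_n=1/(n+3)$ in their experiments.

Rule (2) belongs to a large family. Other members use the quotient $\|x_n-y_n\|/\|Ax_n-Ay_n\|$ [14], or allow summable increases of the stepsize [7]. All of them compare vectors from one and the same iteration. We call such rules *quotient rules* (Definition 3.1). A convergence theorem does not say what it costs not to know $L$, so we ask:

*What is the best dependence on $L$ that any quotient rule can give to scheme (1), and for which Mann weights can it be polynomial?*

We fix the tolerance and assume that the starting point and a solution lie in the unit ball. For $\gamma_n=1/(n+3)$ and known $L$, a constant stepsize needs $O(L^2\ln L)$ iterations. Theorem 3.1 shows that the optimal exponent of $L$ over all quotient rules has order $\ln\ln L/\ln\ln\ln L$, in the sense of an upper limit. For bounded stepsizes the leading constant is exactly $2/3$. Theorem 3.2 shows, under mild size conditions on the weights, that polynomial complexity becomes possible at $\gamma_n\asymp(\ln\ln n)/n$.

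The closest earlier lower bound known to us is due to Yang, Li, Fatkhullin and He [13]. They showed that gradient descent with the prescribed stepsizes $\eta/\sqrt{n+1}$ pays an exponential price in $L$: the iterates are first thrown far away and then return slowly. We borrow this two-stage pattern, but must handle every rule in a class that reacts to its observations. For this we use a resisting oracle in the sense of Nemirovski and Yudin [9]. Slow rotations are a standard hard case for extragradient methods [5], and the repeated powering in our new rule is a familiar device in unbounded search [1]. Rates for line-search-free methods on monotone problems are proved in [8,10,11]. Those works use quotients linking different iterations, which our lower bounds do not cover.

Section 2 collects the tools. Section 3 contains the new rule, the lower bounds and the two theorems. Section 4 illustrates the role of the restrictions in Definition 3.1.

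## 2 Preliminaries

A mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$. It is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ always implies $\langle Ay,y-x\rangle\ge0$. Put
$$r_\lambda(x)=\|x-P_C(x-\lambda Ax)\|,\qquad r=r_1.$$
If $A$ is $L$-Lipschitz and $x^*\in VI(C,A)$, then $x^*=P_C(x^*-\lambda Ax^*)$, and so
$$r_\lambda(x)\le(2+\lambda L)\|x-x^*\|.\tag{3}$$

**Lemma 2.1** (see [4]) *For each $x\in H$, the function $r_\lambda(x)$ is non-decreasing in $\lambda>0$, and $r_\lambda(x)/\lambda$ is non-increasing.*

**Lemma 2.2** ([12]) *Let $A$ be pseudomonotone and $x^*\in VI(C,A)$. Consider a step of (1) with any $\lambda_n>0$ and $x_n\ne y_n$, and put $t_n=\lambda_n\|Ax_n-Ay_n\|/\|x_n-y_n\|$. Then*
$$\|w_n-x^*\|^2\le\|x_n-x^*\|^2-(1-t_n^2)\|x_n-y_n\|^2.\tag{4}$$

*Proof* Inequalities (11) and (12) of [12] do not use the stepsize rule. They bound the left side by
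$$\|x_n-x^*\|^2-\|x_n-y_n\|^2-\|w_n-y_n\|^2+2\lambda_n\langle Ax_n-Ay_n,w_n-y_n\rangle.$$
The last term is at most $t_n^2\|x_n-y_n\|^2+\|w_n-y_n\|^2$. □

Like the test mapping of [2] and [12, Problem 1], our examples are monotone mappings multiplied by positive functions.

**Lemma 2.3** *Let $M:H\to H$ be monotone, $2$-Lipschitz and positively homogeneous, with $\|Mu\|=\|u\|$. Let $h:H\to\mathbb R$ be $K$-Lipschitz, zero at $x^*$ and positive elsewhere. Then*
$$Ax=h(x)\,M\Big(\frac{x-x^*}{\|x-x^*\|}\Big),\qquad Ax^*=0,\tag{5}$$
*defines a pseudomonotone $5K$-Lipschitz mapping with $\|Ax\|=h(x)$.*

*Proof* Each $Ax$ is a positive multiple of $M(x-x^*)$, which gives pseudomonotonicity. For nonzero $u=x-x^*$ and $u'=x'-x^*$, we have $h(x)\le K\|u\|$ and $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u\|$. Hence $\|Ax-Ax'\|\le(K+4K)\|x-x'\|$. Continuity covers the point $x^*$. □

## 3 Main results

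We work under the hypotheses of [12].

**Condition 1** *$C\subset H$ is nonempty, closed and convex.*

**Condition 2** *$A$ is pseudomonotone and $L$-Lipschitz on $H$, and $\|Az\|\le\liminf\|Az_n\|$ whenever $z_n\in C$ and $z_n\rightharpoonup z$.*

**Condition 3** *$VI(C,A)\neq\emptyset$.*

**Condition 4** *$\gamma_n\in(0,1)$, $\gamma_n\to0$, $\sum\gamma_n=\infty$, and $a<\beta_n<1-\gamma_n$ for some $a>0$.*

The last part of Condition 2 is automatic in finite dimension.

**Definition 3.1** The *profile* $S_n$ of iteration $n$ is the Gram matrix of the vectors
$$x_n-y_n,\qquad w_n-y_n,\qquad Ax_n,\qquad Ay_n,$$
divided by $\|x_n-y_n\|^2$. A *quotient rule* $\Phi$ consists of a number $\lambda_0>0$ and arbitrary positive functions $\Phi_n(S_0,\dots,S_n)$, $n\ge0$. It is *bounded* if $\lambda_0$ and all values of the $\Phi_n$ are at most some $\bar\lambda<\infty$.

Earlier stepsizes are functions of earlier profiles, so a rule may use them too. Rule (2) and the rules from [7,14] mentioned above are bounded quotient rules.

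**Algorithm 3.1**

**Initialization:** Choose a quotient rule $\Phi$ and $x_0\in H$.

**Step 1.** Compute $y_n$ by (1). If $x_n=y_n$ or $Ay_n=0$, stop, since $y_n$ is a solution.

**Step 2.** Compute $w_n$ and $x_{n+1}$ by (1).

**Step 3.** Put $\lambda_{n+1}=\Phi_n(S_0,\dots,S_n)$, increase $n$ by one and return to Step 1.

Fix $\varepsilon\in(0,1)$ and the sequences $\{\gamma_n\}$, $\{\beta_n\}$. The *count* of a run is the first $n$ at which $r(x_n)\le\varepsilon$ or the algorithm stops. Let $N_\Phi(L)\in[0,\infty]$ be the supremum of the count over all $\|x_0\|\le1$ and all problems satisfying Conditions 1–3 that have a solution $x^*$ with $\|x^*\|\le1$. This is a non-decreasing function of $L$. We call $\Phi$ *polynomial* if $N_\Phi(L)\le L^p$ for some $p$ and all large $L$. Constants in asymptotic notation may depend on the rule and on the fixed parameters.

We first record some estimates valid for any stepsizes. Fix $\mu\in(0,1)$. Call step $n$ a *success* if $t_n\le\mu$ and a *failure* otherwise. Put
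$$d_n=\|x_n-x^*\|,\qquad \bar d_n=\|(1-\alpha_n)x_n+\alpha_nw_n-x^*\|,\qquad \alpha_n=\frac{\beta_n}{1-\gamma_n}\in(a,1).$$
Let $g_n=1$ at a success and $g_n=1+t_n\|x_n-y_n\|/d_n$ at a failure. By (4) and convexity,
$$\bar d_n\le g_nd_n\ \text{ always},\qquad \bar d_n^2\le d_n^2-a(1-\mu^2)\|x_n-y_n\|^2\ \text{ at a success}.\tag{6}$$
Since $\|x^*\|\le1$, we also have
$$d_{n+1}\le(1-\gamma_n)\bar d_n+\gamma_n,\qquad d_{n+1}^2\le(1-\gamma_n)\bar d_n^2+\gamma_n.\tag{7}$$
In particular, $\max\{d_{n+1},1\}\le g_n\max\{d_n,1\}$.

Given $2\le q_1\le q_2\le\cdots$, the *power rule* is
$$\lambda_{n+1}=\begin{cases}\lambda_n&\text{if step $n$ is a success},\\[1mm] \Big(\min\Big\{\dfrac1e,\ \mu\dfrac{\|x_n-y_n\|}{\|Ax_n-Ay_n\|}\Big\}\Big)^{q_j}&\text{if step $n$ is the $j$th failure}.\end{cases}\tag{8}$$
It is a quotient rule with non-increasing stepsizes.

**Lemma 3.1** *Assume Conditions 1–4, use (8), and let $L\ge\max\{3,1/\lambda_0\}$. Let $J$ be the largest integer with $q_1\cdots q_{J-1}\le\ln(L/\mu)$, and put*
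$$Q=(8\lambda_0L)^J\lambda_0L/\mu,\qquad \omega=a(1-\mu^2)\varepsilon^2(\mu/L)^{2q_J}.$$

(1) *There are at most $J$ failures, and the product of the numbers $2g_n$ over the failures is at most $Q$.*

(2) *Every success with $r(x_n)>\varepsilon$ satisfies $\bar d_n^2\le d_n^2-\omega$.*

(3) *The algorithm stops at a solution or converges strongly to the minimum-norm solution.*

*Proof* After the $j$th failure the stepsize $\lambda$ satisfies $\ln(1/\lambda)\ge q_1\cdots q_j$. Another failure requires $\lambda L>\mu$. Thus there are at most $J$ failures.

At a failure, (3) gives $g_n\le4\lambda_0L\,t_n/\mu$, and (8) gives $t_n/\mu\le\lambda_n/\lambda_{n+1}$. Use the latter bound at all failures but the last, and use $t_n\le\lambda_nL$ at the last. Then $\prod(t_n/\mu)\le\lambda_0L/\mu$, which proves (1).

All stepsizes are at least $(\mu/L)^{q_J}$, and Lemma 2.1 gives $\|x_n-y_n\|\ge\min\{1,\lambda_n\}r(x_n)$. So (2) follows from (6).

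After the last failure we have $t_n\le\mu$, and then rule (2) also leaves the stepsize unchanged. The tail of the run is therefore a run of (1)–(2) with shifted weights. For such runs, assertion (3) is [12, Theorem 3.1]. □

We now prepare the lower bounds. The idea is that a profile can reveal that a step was too long without revealing by what factor. Assume from now until the end of Lemma 3.3 that Condition 4 holds and
$$\inf_n\,(n+1)^2\gamma_n>0.\tag{9}$$
Choose $c\in(0,10^{-5}]$ such that $\eta_n:=c(n+1)^{-2}\le\gamma_n/4$ for all $n$. Put
$$\delta_j=(j+19)^{-2},\qquad \Pi_n=\prod_{k<n}(1-\gamma_k).$$
Identify $\mathbb R^2$ with $\mathbb C$, and let $x^*=-1$, $x_0=1$, $u_n=x_n+1$ and $K\ge1/c$.

A *formal run* of length $m$ assigns to each $n<m$ a stepsize $\lambda_n>0$ and a label, *flat* or *steep*. Step $0$ is steep, and the steep steps are denoted by $0=n_1<n_2<\cdots$. We prescribe the values
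$$f_n=f_n'=\frac{u_n}{|u_n|}\quad(n\text{ flat}),\qquad f_n=K\eta_nu_n,\quad f_n'=-e^{\mathrm i\delta_j}f_n\quad(n=n_j),$$
and define
$$y_n=x_n-\lambda_nf_n,\qquad x_{n+1}=(1-\gamma_n)x_n-\beta_n\lambda_nf_n'.$$
The run is *admissible* if:

- each flat step satisfies $\lambda_n\le\gamma_n|u_n|/4$;
- each steep step satisfies $G_n:=\beta_n\lambda_nK\eta_n\ge2$ and, unless $n=0$, also $\eta_n|u_n|\ge1$.

**Lemma 3.2** *An admissible run of length $m$ has the following properties.*

(1) *For $n\le m$ we have $|u_n|\ge4/5$ and $0\le\arg u_n<1/19$. Moreover, $|u_{n+1}|\ge(1-\gamma_n)^2|u_n|$ at flat steps and $|u_{n+1}|\ge G_n|u_n|$ at steep steps.*

(2) *There is a mapping $A$ of the form (5) on $\mathbb C$ with $Ax_n=f_n$ and $Ay_n=f_n'$ for $n<m$, and with $|Ax|\ge1$ whenever $|x+1|\ge1/2$.*

*Proof* **Claim 1.** Assertion (1) holds, and different steep steps occur on separated rays from $-1$.

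At a flat step,
$$u_{n+1}=c_nu_n+\gamma_n,\qquad (1-\gamma_n)(1-\gamma_n/4)\le c_n\le1-\gamma_n.$$
At the steep step $n=n_j$,
$$u_{n+1}=v_j+\gamma_n,\qquad v_j:=(G_ne^{\mathrm i\delta_j}+1-\gamma_n)u_n.$$
Consequently, from index $n_j+1$ up to and including the next steep index (or $m$), $u_n$ lies in the strip
$$\Sigma_j=\{sv_j+\sigma:\ s>0,\ 0\le\sigma\le1\}.$$
At the flat steps in this range, $y_n+1=(1-\lambda_n/|u_n|)u_n$ also lies in $\Sigma_j$.

Let $\theta_j=\arg u_{n_j}$ and $\varphi_j=\arg v_j$, so that $\theta_1=0$. Since $n_j+1\ge j$, we have $\eta_{n_j}\le\delta_j/100$. Inductively,
$$\delta_j/2\le\varphi_j-\theta_j\le\delta_j,\qquad 0\le\varphi_j-\theta_{j+1}\le\delta_{j+1}/50.\tag{10}$$
The first pair of inequalities follows from $G_{n_j}\ge1$. The second follows from $u_{n_{j+1}}\in\Sigma_j$, which gives $\sin(\varphi_j-\theta_{j+1})\le1/|u_{n_{j+1}}|\le\eta_{n_{j+1}}$. Both sequences of angles increase and stay below $\sum\delta_j<1/19$. From (10),
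$$|\theta_k-\theta_j|\ge\delta_j/4\quad(k\ne j),\qquad |\varphi_k-\theta_j|\ge\delta_j/4\quad(k\ne j-1).\tag{11}$$

Both kinds of step preserve $\operatorname{Re}u_n\ge4/5$. For flat steps this follows from $c_n\ge\max\{0,1-5\gamma_n/4\}$, and for steep steps from $|v_j|\ge G_n|u_n|$ and $\varphi_j<1/19$. Adding $\gamma_n$ to a number in the right half-plane increases its modulus. This gives the two growth estimates.

**Claim 2.** Call $x_{n_j}$ and $y_{n_j}$ the $j$th *peaks*, and put $b_j=\eta_{n_j}|u_{n_j}|$. The open disc of radius $b_j$ about a $j$th peak contains neither $-1$ nor any other $x_n$ or $y_n$ with $n<m$.

We have $y_{n_j}+1=-(\lambda_{n_j}K\eta_{n_j}-1)u_{n_j}$, where the factor in parentheses is at least $1$. By (11), each $j$th peak is at distance at least $|u_{n_j}|\sin(\delta_j/4)\ge12b_j$ from $-1$ and from all other peaks. The peak $y_{n_j}$ is also at distance at least $|u_{n_j}|/2$ from the half-plane $\operatorname{Re}(x+1)\ge0$, which contains the points of all flat steps.

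It remains to compare $x_{n_j}$ with the points of flat steps. For $j=1$, the distance from $u_0=2$ to any $\Sigma_k$ is at least $\sin\varphi_k\ge\delta_1/4\ge b_1$. For $j\ge2$ we have $b_j\ge1$. By (11), the distance from $u_{n_j}$ to $\Sigma_k$ with $k\ne j-1$ is then at least $12b_j-1\ge b_j$.

Finally, let $n_{j-1}<n<n_j$. From $|u_{n+1}|\le(1-\gamma_n)|u_n|+\gamma_n$, backward induction gives $|u_n|\ge|u_{n+1}|\ge|u_{n_j}|\ge2$. Therefore
$$|u_n|\ge|y_n+1|\ge|u_{n+1}|+\gamma_n(|u_n|-1)-\tfrac14\gamma_n|u_n|\ge|u_{n_j}|+\tfrac14\gamma_n|u_n|\ge|u_{n_j}|+b_j.$$

**Claim 3.** Assertion (2) holds.

Let $\chi$ be the $2\pi$-periodic function that vanishes on $[-\pi/2,\pi/2]$, takes the value $\delta_j$ at $\pi+\theta_j$, and is linear between these nodes. Since $\delta_j-\delta_{j+1}\le\delta_j/10$, (11) gives $|\chi'|\le2/5$. Also $|\chi|\le1/400$. Put
$$Mu=e^{\mathrm i\chi(\arg u)}u,\qquad M0=0.$$
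The Lipschitz constant of $M-I$ is at most $\sup|\chi|+\sup|\chi'|<1$. Hence $M$ satisfies the hypotheses of Lemma 2.3. Define
$$h(x)=\max\Big\{\min\{1,2|x+1|\},\ \max_j K\big(b_j-|x-x_{n_j}|\big),\ \max_j K\big(b_j-|x-y_{n_j}|\big)\Big\}.\tag{12}$$
This function is $K$-Lipschitz, and $Kb_j\ge1$. By Claim 2, it vanishes exactly at $-1$ and equals $Kb_j$ at the $j$th peaks. The points of flat steps satisfy $|x+1|\ge3/5$, so $h=1$ there. The mapping (5) therefore has the required values. □

In a formal run, $x_n-y_n=\lambda_nf_n$ and $w_n-y_n=\lambda_n(f_n-f_n')$. The profile thus depends only on $\lambda_n$ and the ratio $f_n'/f_n$. **It does not depend on $K$.** Suppose that the stepsizes of an admissible run of length $m$ are computed from these profiles by a rule $\Phi$. By induction, Algorithm 3.1 reproduces the run on the problem of Lemma 3.2 with $C=\mathbb C$. Hence $N_\Phi(5K)\ge m$.

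Given $\Phi$, define its *canonical labels* recursively: step $0$ is steep, and step $n\ge1$ is steep exactly when $\lambda_n>\gamma_n/5$. These labels and the resulting stepsizes are independent of $K$. From now on, $n_1<n_2<\cdots$ are the canonical steep steps, with $n_{j+1}=\infty$ if $n_j$ is the last one. For finite $n_j$, set
$$\tau_1=\max\Big\{\frac2{ac^2},\frac1{ac\lambda_0}\Big\},\qquad \tau_j=\max\big\{\tau_{j-1},\ n_j+1,\ \Pi_{n_j}^{-1/(j-1)}\big\}\quad(j\ge2).$$

**Lemma 3.3** *Let $n_j<\infty$, $K\ge\tau_j^{10}$ and $Z=(K/\tau_j^7)^j$. Let $m$ be a positive integer.*

(1) *$N_\Phi(5K)\ge n_{j+1}$.*

(2) *If $Z\,\Pi_m^2\ge\tau_1m^4$, then $N_\Phi(5K)\ge m$.*

(3) *Let $\gamma_n=1/(n+3)$ and let $\Phi$ be bounded by $\bar\lambda\ge1$. If $Z\ge\bar\lambda(m+2)^{3/2}$, then $N_\Phi(5K)\ge m$.*

*Proof* (1) We check by induction that the canonical run is admissible at all steps before $n_{j+1}$. Flat steps are admissible because $|u_n|\ge4/5$. At a steep step $n_l$ with $l\le j$, the choice of $\tau_1$ gives
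$$G_{n_l}\ge\frac{K}{\tau_1(n_l+1)^4}\ge\frac K{\tau_j^5}\ge2.$$
By Lemma 3.2(1) and the definition of $\tau_j$,
$$|u_{n_l}|\ge\Pi_{n_l}^2(K/\tau_j^5)^{l-1}\ge(K/\tau_j^7)^{l-1}.\tag{13}$$
For $l\ge2$ this is at least $\tau_j^3\ge1/\eta_{n_l}$. This proves (1), including the case $n_{j+1}=\infty$, and shows that $|u_{n_j+1}|\ge Z$. In (2) and (3) we may now assume $m>n_j$.

(2) Keep the canonical labels up to $n_j$. For $n_j<n<m$, declare step $n$ flat exactly when $\lambda_n\le\gamma_n|u_n|/4$. By induction,
$$|u_n|\ge Z\Pi_n^2\ge\tau_1(n+1)^4\ge1/\eta_n.$$
At a new steep step we have $\lambda_n>\eta_n|u_n|$, and hence $G_n\ge aK\eta_n^2|u_n|\ge ac^2\tau_1K\ge2$. The run is therefore admissible.

(3) We use a constraint to deflect the last steep step into a plane on which $A$ rotates. Take the canonical run of length $n+1$, where $n=n_j$, and write
$$x_n-\lambda_nf_n+1=-R\nu,\qquad \nu=e^{\mathrm i\theta_j},\qquad \rho=R/100.$$
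Then $R\ge(G_n-1)|u_n|\ge\frac12K\tau_j^{-5}|u_n|$. Together with (13), this gives $\rho\ge Z$ and $\rho\ge\tau_j^3|u_n|$. Here $\Pi_n=2/(n+2)\ge1/\tau_j$, so for $l<j$,
$$|y_{n_l}+1|\le\frac{|u_{n_l+1}|}a\le\frac{|u_n|}{a\Pi_n^2}\le\rho.\tag{14}$$

*The problem.* Let $H=\mathbb C^2$, $x^*=(-1,0)$, $x_0=(1,0)$, and write $x-x^*=(u,\zeta)$. Replace $M$ by $(u,\zeta)\mapsto(Mu,\mathrm i\zeta)$, which still satisfies the hypotheses of Lemma 2.3. Extend $h$ by reading (12) with the norm of $\mathbb C^2$. The open balls of radius $b_l$ about the peaks lie in the cone $\{|\zeta|<|u|/10\}$. Put
$$C=\{x:\operatorname{Re}(\bar\nu u+\zeta)\ge-R/2\},\qquad \hat y=x^*+\tfrac R4(-3\nu,1).$$
The half-space $C$ contains the ball of radius $R/3$ about $x^*$.

Add to the maximum in (12) the function $\hat h-K\|x-\hat y\|$, where $\hat h=\sqrt{10}\rho/(\beta_n\lambda_n)\ge1$. Since $\hat h/K\le\rho$, this term is negative on the plane $\zeta=0$ and on the ball of radius $10\rho$ about $x^*$. Also $h(\hat y)=\hat h$, because $\hat y$ lies outside the cone above. Define $A$ by (5).

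*The deflection.* By (14) and Lemma 3.2(1), the formal points $y_k$ with $k<n$ lie in $C$. So $T_k=H$, and these steps are unchanged. At step $n$ the projection gives $y_n=\hat y$ and $T_n=C$. Moreover,
$$x_n-\lambda_nAy_n=x_n+\frac{\rho}{\beta_n}(3\nu e^{\mathrm i\delta_j},-\mathrm i)\in C.$$
It follows that $\operatorname{Re}u_{n+1}>0$, $|u_{n+1}|\le4\rho+1$ and $|\zeta_{n+1}|=\rho$.

*The return.* For $n<k\le m$, put $\rho_k=\rho(n+3)/(k+2)$. Then $\rho_{k+1}=(1-\gamma_k)\rho_k$ and $\rho_k^2\ge9\bar\lambda^2(m+2)$. We show by induction that
$$\operatorname{Re}u_k>0,\qquad |u_k|\le4\rho_k+1,\qquad \Big|\frac{|\zeta_k|^2}{\rho_k^2}-1\Big|\le\frac{k-n-1}{4m}.\tag{15}$$
These bounds imply $|\zeta_k|\ge\bar\lambda$, $|u_k|\le6|\zeta_k|$ and $\|x_k-x^*\|\le6\rho$. Hence $h(x_k)=1$ and $x_k-\lambda_kAx_k\in C$. With $s=\lambda_k/\|x_k-x^*\|\le1$, we get
$$y_k-x^*=\big((1-s)u_k,(1-\mathrm is)\zeta_k\big).$$
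This point lies outside the cone and within $7\rho$ of $x^*$, so $h(y_k)=1$. With $s'=\lambda_k/\|y_k-x^*\|$, the next iterate is given by
$$u_{k+1}=(1-\gamma_k)\big(1-\alpha_ks'(1-s)\big)u_k+\gamma_k,\qquad \zeta_{k+1}=(1-\gamma_k)(1-\alpha_kss'-\mathrm i\alpha_ks')\zeta_k.$$
Both $s$ and $s'$ are at most $\bar\lambda/|\zeta_k|\le1$. Thus the first two bounds in (15) persist, and $|\zeta_k|^2/\rho_k^2$ changes by at most $2\bar\lambda^2/\rho_k^2\le1/(4m)$. This proves (15).

For every $k<m$ we have $\|Ax_k\|\ge1$ and $Ay_k\neq0$, and $C$ contains the unit ball about $x_k$. Lemma 2.1 gives $r(x_k)\ge1$, so the count is at least $m$. □

Put
$$\Psi(L)=\frac{\ln\ln L}{\ln\ln\ln L},\qquad E(\Phi)=\limsup_{L\to\infty}\frac{\ln N_\Phi(L)}{\Psi(L)\ln L}.$$

**Theorem 3.1** *Let $\gamma_n=1/(n+3)$, let $\{\beta_n\}$ satisfy Condition 4, and fix $\varepsilon\in(0,1)$.*

(1) *Every quotient rule has $E(\Phi)\ge1/6$. In particular, none is polynomial.*

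(2) *Every bounded quotient rule has $E(\Phi)\ge2/3$.*

(3) *The power rule (8) with $q_j=2+j/\ln(j+2)$ has $E(\Phi)=2/3$, for every $\lambda_0>0$ and $\mu\in(0,1)$.*

*Proof* For (1) and (2) we may suppose that $E(\Phi)<\infty$. Then $N_\Phi$ is finite, and Lemma 3.3(1) shows that every $n_j$ is finite. For the present weights, $\tau_j=\max\{\tau_1,n_j+1\}\to\infty$.

**Claim 1.** $\Psi(\tau_j)\le j+O(1)$.

Lemma 3.3(1) with $K=\tau_j^{10}$ gives $\ln\tau_{j+1}=O(\Psi(\tau_j)\ln\tau_j)$. Put $\xi_j=\ln\ln\tau_j$. Since $\Psi(\tau_j)=\xi_j/\ln\xi_j=o(\xi_j)$, we obtain $\xi_{j+1}\le\xi_j+\ln\xi_j$ for large $j$. The derivative of $\xi/\ln\xi$ is at most $1/\ln\xi$. Hence $\Psi(\tau_{j+1})\le\Psi(\tau_j)+1$ for large $j$.

**Claim 2.** Assertions (1) and (2) hold.

Fix $p\ge10$, and take $K=\tau_j^p$ and $L=5K$. As $j\to\infty$ we have $\Psi(L)\sim\Psi(\tau_j)$. By Claim 1,
$$\ln Z=(1-7/p)\,j\ln K\ge(1-7/p-o(1))\,\Psi(L)\ln L.$$
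Lemma 3.3(2) applies whenever $\tau_1(m+1)^6\le Z$, so $\ln N_\Phi(L)\ge\frac16\ln Z-O(1)$. For a bounded rule, Lemma 3.3(3) gives $\ln N_\Phi(L)\ge\frac23\ln Z-O(1)$. Now let $p\to\infty$.

For (3), we use the notation of Lemma 3.1. Since $\ln(q_1\cdots q_j)\sim j\ln j$ and $q_j=o(j)$,
$$J\sim\Psi(L),\qquad \ln Q\sim\Psi(L)\ln L,\qquad \ln(1/\omega)=o(\Psi(L)\ln L).\tag{16}$$
Consider any run, and let $m$ be an integer not exceeding its count. Put $z_n=(n+2)d_n$, $k=\lceil4/\omega\rceil$ and $Y=e^2kQ$.

**Claim 3.** $z_n\le Y$ for $n\le m$.

By (6) and (7), a failure gives $z_{n+1}\le g_nz_n+1$. By Lemma 3.1(2), a success with $n<m$ gives
$$z_{n+1}\le z_n+1-\frac{\omega(n+2)^2}{2z_n}.\tag{17}$$
Let $Y_n=\max\{z_n,k\}$, so that $Y_0=k$. A failure multiplies $Y_n$ by at most $2g_n$. At a success, $z_n$ increases by at most $1$, and it can increase only if $1<kz_n/(n+2)^2$. Thus a success multiplies $Y_n$ by at most
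$$1+\min\{1/k,\ k/(n+2)^2\}.$$
These minima have sum at most $2$, and Lemma 3.1(1) gives the claim.

**Claim 4.** Assertion (3) holds.

Sum $z_n-z_{n+1}$ over $n<m$. Use (17) at successes and $z_n-z_{n+1}\ge-Y$ at failures. If $m\ge2J$, there are at least $m/2$ successes, and so
$$\frac{\omega m^3}{48Y}\le m+(J+1)Y.$$
Consequently,
$$m\le\max\Big\{2J,\ (96Y/\omega)^{1/2},\ \big(96(J+1)Y^2/\omega\big)^{1/3}\Big\}.$$
By (16), $E(\Phi)\le2/3$. Equality follows from (2). □

The Mann term damps an excursion by the factor $\Pi_n$. The next theorem identifies how much damping polynomial complexity requires.

**Theorem 3.2** *Assume Condition 4 and fix $\varepsilon\in(0,1)$.*

(1) *If (9) holds and $n\gamma_n/\ln\ln n\to0$, then no quotient rule, bounded or not, is polynomial.*

(2) *If $\liminf n\gamma_n/\ln\ln n>0$ and $\gamma_n=O(n^{-\kappa})$ for some $\kappa>0$, then the power rule (8) with $q_j\equiv2$ is polynomial.*

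*Proof* (1) The hypothesis gives $\ln(1/\Pi_n)=o(\ln n\ln\ln n)$. Suppose that $\Phi$ is polynomial. After increasing $p$, we have $N_\Phi(L)\le L^p$ for all $L\ge2$, with $p\ge1$. By Lemma 3.3(1), every $n_j$ is finite and $n_{j+1}+1\le\tau_j^{11p}$.

Put $\xi_j=\ln\ln\tau_j$. The definition of $\tau_{j+1}$ gives a constant $B_0\ge1$ such that
$$\ln\tau_{j+1}\le B_0\max\{1,\xi_j/j\}\ln\tau_j.$$
Choose $B\ge\max\{1,\xi_1\}$ with $\ln(B_0B)\le B$. Taking logarithms and using induction, we get $\xi_j\le Bj$ for all $j$.

Now let $K=\tau_j^{10}$ and $m=\lfloor\tau_j^{11p}\rfloor>(5K)^p$. Then $\ln Z=3j\ln\tau_j$, whereas
$$\ln(\tau_1m^4\Pi_m^{-2})=O(\ln\tau_j)+o(\xi_j\ln\tau_j)=o(j\ln\tau_j).$$
For large $j$, Lemma 3.3(2) gives $N_\Phi(5K)\ge m>(5K)^p$, a contradiction.

(2) In Lemma 3.1 we now have $J=O(\ln\ln L)$, $\omega\asymp L^{-4}$ and $\ln Q=O(\ln L\ln\ln L)$. Choose a constant $p\ge1$ such that, for large $L$, we have $\gamma_n\le\omega/2$ for all $n\ge k:=\lceil L^p\rceil$. For these $n$, $\gamma_n\le(1-\gamma_n)\omega$.

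Before the count is reached, (3) gives $d_n^2\ge\varepsilon^2/(2+L)^2\ge\omega$. For such $n\ge k$, (6), (7) and Lemma 3.1(2) yield
$$d_{n+1}^2\le(1-\gamma_n)d_n^2\ \text{ at a success},\qquad d_{n+1}^2\le2g_n^2(1-\gamma_n)d_n^2\ \text{ at a failure}.$$
For $n<k$ we use $\max\{d_{n+1},1\}\le g_n\max\{d_n,1\}$. Thus every $m\ge k$ below the count satisfies
$$\omega\le d_m^2\le4Q^2\exp\Big(-\sum_{n=k}^{m-1}\gamma_n\Big).$$
The sum is at least a positive constant times $\ln\ln L\cdot\ln(m/k)$. Hence $\ln(m/k)=O(\ln L)$, as required. □

**Remark 3.1** The lower bounds in Theorems 3.1(1) and 3.2(1) use only $C=H=\mathbb R^2$. Theorem 3.1(2) also uses half-spaces in $\mathbb R^4$. The hard mappings are not monotone, and we make no claim about the optimal exponent for monotone problems.

## 4 Illustrations

We give two analytic examples showing that both restrictions in Definition 3.1 matter for Theorem 3.1. Throughout, $\gamma_n=1/(n+3)$ and $L$ is large.

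Suppose that a run of $m$ steps has at most $F$ failures and satisfies $d_n\le D$ for $n\le m$. Summing (6) and (7) gives
$$a(1-\mu^2)\sum_{n<m,\ n\text{ a success}}\|x_n-y_n\|^2\le(F+1)D^2+\ln(m+2).\tag{18}$$
For the tuned stepsize $\lambda_n\equiv\mu/L$ we may take $F=0$ and $D=2$. Lemma 2.1 then gives the count $O(L^2\ln L)$ quoted in the Introduction.

**Example 1** *One quotient linking different iterations restores polynomial complexity.* Let
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|x_n-y_n\|}{2\|Ax_n-Ay_n\|},\ \frac{\|x_{n+1}-x_0\|}{\|Ax_{n+1}-Ax_0\|}\Big\},$$
where quotients with zero denominator are omitted. This needs no extra evaluation of $A$.

All stepsizes are at least $\mu/(2L)$, and a failure divides the stepsize by at least $2t_n/\mu>2$. Hence $F=O(\ln L)$, and the product of the numbers $2t_n/\mu$ over the failures is $O(L)$.

Put $D_n=\max\{d_n,1\}+4+\lambda_0L$. The third quotient and (3) give
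$$\|x_n-y_n\|\le r_{\lambda_n}(x_0)+3\|x_n-x_0\|\le3D_n.$$
So $D_n$ does not increase at a success, and a failure multiplies it by at most $1+3t_n\le(2t_n/\mu)^2$. We may therefore take $D=O(L^3)$, and (18) bounds the count by $O(L^8\ln L)$.

**Example 2** *Randomization lowers the exponent to $O(\log^*L)$, where $\log^*$ is the iterated logarithm.* Keep an integer $k$, initially $0$. At each step, draw $\ell$ uniformly from $\{0,\dots,2^k-1\}$ and use $\lambda_n=2^{-k-\ell}$. After a success keep $k'=k$. After a failure replace $k$ by
$$k'=\lceil\log_2(t_n/(\mu\lambda_n))\rceil.$$
We show that, on each fixed problem in the definition of $N_\Phi(L)$, the count is at most $L^{O(\log^*L)}$ with probability at least $4/5$. We ignore the test $Ay_n=0$, which can only shorten the run.

Always $k\le U:=\lceil\log_2(L/\mu)\rceil$. A failure gives $k'-k\ge\max\{\ell+1,\log_2(t_n/\mu)\}$, so $F\le U$.

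Before the draw, let $s$ be the least non-negative integer with $r_{2^{-k-s}}(x_n)\le d_n/\sqrt{1-\mu^2}$. By (4), $s\le U$ and every draw $\ell<s$ produces a failure. Lemma 2.1 gives $\|x_n-y_n\|\le2^{(s-\ell)_+}d_n/\sqrt{1-\mu^2}$. Therefore
$$\log_2g_n\le(s-\ell)_++O(k'-k).$$
There are two cases.

- If $s\le2^k$, then $(s-\ell)_+$ has the same conditional expectation as $(\ell+1)\mathbf 1_{\{\ell<s\}}$, which is at most $k'-k$. These steps contribute at most $U$ to the expected sum of the $(s-\ell)_+$.
- If $s>2^k$, the step fails, and $k'\ge k+2^{k-1}$ with conditional probability at least $1/2$. Only $O(\log^*L)$ such jumps can occur. So the expected number of these steps is $O(\log^*L)$, and each contributes at most $U$.

By Markov's inequality, $D=2\prod g_n$ is at most $L^{O(\log^*L)}$ with probability at least $9/10$.

Each step has $\ell=0$, and hence $\lambda_n\ge2^{-U}$, with conditional probability at least $2^{-U}$. Take $m=\lceil L^{B\log^*L}\rceil$ with a large constant $B$. By comparison with a binomial variable, the probability that the run lasts $m$ steps with fewer than $2^{-U-1}m$ such draws is at most $1/10$. Outside the two exceptional events, a count of at least $m$ would give, by (18),
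$$a(1-\mu^2)\varepsilon^24^{-U}\big(2^{-U-1}m-U\big)\le(U+1)D^2+\ln(m+2).$$
This is false when $B$ is large enough.

## 5 Conclusions

With the weights $1/(n+3)$, no quotient rule makes the method of [12] polynomial in $L$. Among bounded quotient rules, the power rule attains the optimal exponent $(2/3+o(1))\ln\ln L/\ln\ln\ln L$, in the sense of an upper limit. It keeps both the strong convergence and the cost per iteration of the original method. Polynomial complexity is recovered by using weights of order $(\ln\ln n)/n$ with the squaring rule, or by using one quotient that links different iterations. For rules with unbounded stepsizes we have located the optimal constant only between $1/6$ and $2/3$, and we have proved no lower bound for randomized rules.
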